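# Guaranteeing Causal Effects from Summary Causal Graphs and Faithful Distributions: A Complete Criterion and Its Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph records which time series influence which, without specifying lags. Loranchet and Assaad showed that comparing two parent sets in this graph predicts whether causal discovery is certain to orient an edge. They deduced sufficient conditions for causal effects to be identifiable after discovery, and asked whether these conditions are complete. We determine how far such guarantees extend for stationary, causally sufficient models with positive and faithful distributions, on a finite time window and with arbitrary finite state spaces. We give a necessary and sufficient criterion for any set of intervened variables, which answers their question in this setting. Given a bound $L\ge1$ on the lags, the criterion can be checked in polynomial time when all interventions occur within $L$ steps of the outcome. At $L+1$ steps the problem is coNP-complete, even if only one pair of series can remain unoriented. For unrestricted horizons, it can be solved by trying all $n!$ instantaneous orders of the $n$ series. Under the strong exponential time hypothesis, no algorithm that is polynomial in the horizon can reduce this factor to $(n!)^{1-\varepsilon}$.

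## 1 Introduction

Decisions about dynamic systems rarely consist of one action. In intensive care, several drugs are started and stopped during a stay. In an epidemic, several measures are imposed and lifted. Evaluating such a schedule from observational time series requires identifying the joint effect of interventions on many time-indexed variables.

Without hidden confounding, this effect can be computed from the full-time directed acyclic graph (FT-DAG), but that graph is seldom known. One response is to reason from a summary causal graph (SCG) supplied by an expert [Assaad et al., 2024, Ferreira and Assaad, 2024]. Identifiability by adjustment can then be decided in pseudo-linear time, even for multiple interventions [Yvernes et al., 2025]. Another response is to run causal discovery and apply the complete criterion of Perković [2020] to its output.

Loranchet and Assaad [2025] combined the two and asked what the SCG guarantees before discovery is run. They proved that an instantaneous edge can remain unoriented exactly when its two series have the same parents, including each other. We call such series *twins*. They deduced that a total effect will be identifiable if the treatment has no twin, and a controlled direct effect if the outcome has none. These conditions involve only pairs of nodes. Their completeness was left open.

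This paper finds the exact guarantee and shows where it stops being easy to check. In the model class of Section 2, Theorem 1 characterizes the guaranteed effects for arbitrary joint interventions. Theorem 2 shows that the problem passes from polynomial to coNP-complete as soon as the horizon exceeds the lag bound. Theorem 3 shows that exhaustive search over causal orders is essentially optimal under the strong exponential time hypothesis. Structure identification with background knowledge was recently shown to be hard in the presence of latent variables [arXiv:2612.24476]. Our hard instances have no latent variables and a single pair of twins.

Section 2 fixes the setting. Section 3 proves the criterion and the lower bounds. Section 4 settles the completeness question and treats schedules that involve few series. Section 5 discusses limitations.

## 2 Background

We consider $n$ time series on a finite window $[t_0,t_{\max}]$. We write $X$ for a series and $X_u$ for its variable at date $u$. State spaces are finite sets of real numbers, of unrestricted size. Lags are at most a given integer $L$, with $1\le L\le t_{\max}-t_0$. If nothing is known about the lags, then $L=t_{\max}-t_0$.

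A *model* generates each variable from a conditional distribution, its kernel, given its parents in an FT-DAG $\mathcal G$. All results are stated under the following assumptions. The first three are those of Loranchet and Assaad [2025], and the fourth is standard in effect identification.

**Assumption 1 (Causal sufficiency).** The noise terms are independent, so the distribution $P$ is the product of the kernels.

**Assumption 2 (Faithfulness).** Every conditional independence in $P$ corresponds to a d-separation in $\mathcal G$.

**Assumption 3 (Stationarity).** There are lag sets $\Lambda(U,W)\subseteq\{0,\dots,L\}$ such that each $W_u$ is generated by a kernel $p_W$ that does not depend on $u$. Its arguments are the $U_{u-\ell}$ with $\ell\in\Lambda(U,W)$. Arguments dated before $t_0$ take fixed initial values, and the others are the parents of $W_u$.

**Assumption 4 (Positivity).** $P$ is strictly positive.

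**Definition 1 (SCG and twins).** An FT-DAG is *compatible* with an SCG $\mathcal G^s$ if $U\to W$ is in $\mathcal G^s$ exactly when $\Lambda(U,W)\neq\emptyset$. Distinct series $X,Z$ are *twins* if
$$Pa(X,\mathcal G^s)=Pa(Z,\mathcal G^s)\supseteq\{X,Z\}.$$

For a linear order $\prec$ on the series, let $\mathcal G_\prec$ be the FT-DAG in which each edge $U\to W$ of $\mathcal G^s$ has all the lags $1,\dots,L$, and also lag $0$ if $U\prec W$. It is compatible with $\mathcal G^s$, and every compatible FT-DAG is a subgraph of some $\mathcal G_\prec$. We write $\mathcal G^\cup$ for the union of all the $\mathcal G_\prec$, which may contain cycles.

A *query* consists of an outcome $Y_t$ and a nonempty set $\mathbb A\not\ni Y_t$ of *treated* variables dated at most $t$. Its *horizon* $h$ is the difference between $t$ and the earliest date in $\mathbb A$. In complexity statements, $\mathbb A$ is given as a table with $n$ rows and $h+1$ columns. The effect is given by the truncated factorization [Pearl, 2009]:
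$$P_{\mathcal G}(y_t\mid do(\mathbf a))=\sum\ \prod_{V\notin\mathbb A}P\big(v\mid pa(V,\mathcal G)\big),\tag{1}$$
where the sum is over the values of the untreated variables other than $Y_t$.

The next definition formalizes the guarantee that an effect will be identifiable after discovery, whatever the true model is.

**Definition 2 ($s$-identifiability).** An effect is *$s$-identifiable* from $\mathcal G^s$ if it takes the same value in any two models that satisfy Assumptions 1–4, are compatible with $\mathcal G^s$, and have the same distribution.

We use three classical facts. An edge $U\to W$ of a DAG is *covered* if $Pa(W)=Pa(U)\cup\{U\}$.

- **(F1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders [Verma and Pearl, 1990].
- **(F2)** Reversing a covered edge gives a Markov equivalent DAG. If $\mathcal H\ne\mathcal H'$ are Markov equivalent, some covered edge of $\mathcal H$ is reversed in $\mathcal H'$ [Chickering, 1995].
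- **(F3)** Every finite DAG has a faithful Markov distribution on binary variables [Meek, 1995].

The strong exponential time hypothesis (SETH) states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$ [Impagliazzo and Paturi, 2001].

## 3 Main results

Call a directed path or walk *free* if it contains no treated variable. Paths of length zero are allowed.

**Definition 3 (Witness).** A *witness* for a query consists of:

1. twins $X,Z$ and a date $s$ with $X_s\in\mathbb A$;
2. a linear order $\prec$ on the series in which $Z$ directly follows $X$;
3. a free path from $Z_s$ to $Y_t$ in $\mathcal G_\prec$.

Witnesses correspond to the obstruction of Perković [2020], a proper possibly causal path that starts with an undirected edge. Here the graph containing the path is unknown, and stationarity requires one order to serve at every date.

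We first describe how equivalent FT-DAGs with the same SCG can differ. The following lemma refines the soundness part of Theorem 1 of Loranchet and Assaad [2025].

**Lemma 1.** *Let $\mathcal G,\mathcal G'$ be Markov equivalent and compatible with $\mathcal G^s$. They are linked by a sequence of compatible, Markov equivalent FT-DAGs in which each step reverses, at all dates, a covered edge $X_u\to Z_u$ between twins.*

*Proof.* Suppose $\mathcal G\neq\mathcal G'$. They have the same skeleton, hence the same lagged edges. Put $T=t_{\max}$, and let $\mathcal H,\mathcal H'$ retain only the edges into variables dated $T$. These DAGs have the same skeleton, and they differ by stationarity.

They also have the same unshielded colliders. If both outer vertices of a collider are dated before $T$, they are nonadjacent in both DAGs and both edges are lagged. Otherwise, the outer vertices are adjacent in $\mathcal H$ exactly when they are adjacent in $\mathcal G$, and (F1) applies to $\mathcal G,\mathcal G'$.

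By (F1) and (F2), some edge $X_T\to Z_T$ is covered in $\mathcal H$ and reversed in $\mathcal H'$. All lags are visible at date $T$, so the lag sets of $\mathcal G$ satisfy
$$\Lambda(U,Z)=\Lambda(U,X)\ \text{ for }U\ne X,\qquad \Lambda(X,Z)=\Lambda(X,X)\cup\{0\}.\tag{2}$$
In particular, the edge is covered at every date.

Since $\mathcal G'$ contains $Z_T\to X_T$, the SCG contains $Z\to X$. The SCG also contains $X\to Z$, which $\mathcal G'$ must realize at a positive lag. That lag is present in $\mathcal G$, so $\Lambda(X,X)\neq\emptyset$. By (2), $X$ and $Z$ are twins.

Reverse the edge one date at a time. Each reversal leaves the parent sets at other dates unchanged, so (F2) applies throughout. The result is stationary. It is compatible because $X\to Z$ keeps a positive lag and $Z\to X$ is in the SCG. It differs from $\mathcal G'$ on fewer edges, and we conclude by induction. ∎

In the absence of a witness, these reversals do not change the effect.

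**Lemma 2.** *Let $\mathcal G,\mathcal G'$ differ by one step of Lemma 1, and let $P$ be positive and Markov to them. If the query has no witness, then (1) has the same value for $\mathcal G$ and $\mathcal G'$.*

*Proof.* Take a topological order of the instantaneous edges of $\mathcal G$. Since $X_u\to Z_u$ is covered, we may move $Z$ directly after $X$. For the resulting order, $\mathcal G\subseteq\mathcal G_\prec$ and $\mathcal G'\subseteq\mathcal G_{\prec'}$, where $\prec'$ exchanges $X$ and $Z$.

Let $\mathbb D$ be the set of variables with a free path to $Y_t$ in $\mathcal G$. We claim that if one of $X_u,Z_u$ is in $\mathbb D$, then neither is treated. If $Z_u\in\mathbb D$ and $X_u\in\mathbb A$, we have a witness. Suppose $X_u\in\mathbb D$ and $Z_u\in\mathbb A$, and take a free path from $X_u$ to $Y_t$. Any step $X_v\to Z_v$ on it has $v>u$. Thus $X_v$ has a predecessor on the path, which is also a parent of $Z_v$, and we can skip $X_v$. Doing so at every such step gives a free path in $\mathcal G'$. This is a witness with the roles of $X$ and $Z$ exchanged, which proves the claim.

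Let $\mathbb D^+=\mathbb D\cup\{Z_u:X_u\in\mathbb D\}$. By the claim, $\mathbb D^+$ is disjoint from $\mathbb A$ and contains both or neither of each pair $X_u,Z_u$. In either graph, all parents of its elements lie in $\mathbb D^+\cup\mathbb A$. The untreated variables outside $\mathbb D^+$ therefore sum out of (1), in reverse topological order. The remaining products agree because
$$P(x_u\mid c)\,P(z_u\mid x_u,c)=P(z_u\mid c)\,P(x_u\mid z_u,c),$$
where $c$ is the value of the common parents. ∎

For the converse we need models that are both stationary and faithful. Fact (F3) does not provide them, because stationarity ties parameters across dates. This obstacle is discussed by Aghamov et al. [2025]. A weak substitute with a large state space is enough here.

**Lemma 3.** *Let $\mathcal G$ be a stationary FT-DAG. Give each series the states $0,\dots,2(t_{\max}-t_0+1)$ and the initial value $0$. The strictly positive stationary kernels whose distribution is faithful to $\mathcal G$ are dense among all stationary kernels for $\mathcal G$.*

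*Proof.* Let $Q$ be a binary distribution faithful to $\mathcal G$, not necessarily stationary. Identify the nonzero states with pairs $(\tau,b)$, where the *label* $\tau$ is a date and $b$ is a bit.

Define the kernel of $W$ as follows. Draw $\tau$ uniformly from the window. For each argument whose lag $\ell$ satisfies $\tau-\ell\ge t_0$, check that it has label $\tau-\ell$. If a check fails, output $0$. Otherwise output $(\tau,b)$, where $b$ is drawn from $Q(W_\tau\mid Pa(W_\tau))$ evaluated at the bits of the checked arguments. This rule does not use the true date.

Call $W_u$ *correct* if its value has label $u$. By induction, this happens exactly when $W_u$ and all its ancestors drew their own dates. Hence, conditionally on all variables of a set being correct, their bits follow $Q$.

Suppose that two variables are independent given a set $\mathbb S$ in this model. Fix correct values for $\mathbb S$. Conditioning further on each of the two variables being correct preserves their independence. Their bits are therefore conditionally independent under $Q$, so the variables are d-separated by $\mathbb S$.

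We finish with the polynomial argument of Meek [1995]. For each d-connected triple $(V,V',\mathbb S)$, one of the expressions
$$P(v,v',\mathbf s)P(\mathbf s)-P(v,\mathbf s)P(v',\mathbf s)$$
is nonzero in the model just built. It is a polynomial in the kernel entries, so its zero set is nowhere dense in the polytope of stationary kernels. There are finitely many triples, and the boundary of the polytope is also nowhere dense. ∎

**Lemma 4.** *Suppose the query has a witness, and let $\varepsilon>0$. There are two compatible models satisfying Assumptions 1–4, with the same distribution, and a value $\mathbf a$ with the following property. Under $do(\mathbf a)$, the event $Y_t=1$ has probability above $1-\varepsilon$ in one model and below $\varepsilon$ in the other.*

*Proof.* Since $X,Z$ are twins and consecutive in $\prec$, the lag sets of $\mathcal G_\prec$ satisfy (2). Let $c$ denote a value of the common arguments of $p_X$ and $p_Z$. Given positive kernels $\theta$ on $\mathcal G_\prec$, define the *reversed model* by
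$$p'_Z(z\mid c)=\sum_x p_X(x\mid c)\,p_Z(z\mid x,c),\qquad p'_X(x\mid z,c)=\frac{p_X(x\mid c)\,p_Z(z\mid x,c)}{p'_Z(z\mid c)},$$
keeping the other kernels. It is stationary and has the same distribution. Its graph is $\mathcal G_{\prec'}$, where $\prec'$ exchanges $X$ and $Z$. This graph is compatible and Markov equivalent to $\mathcal G_\prec$, so the reversed model is faithful whenever the original is.

Consider the following deterministic kernels $\theta^*$. A variable equals $1$ if one of its parents equals $1$. In addition, $Z_u=1$ if $X_u=2$. In all other cases the output is $0$. By Lemma 3, we may let positive faithful kernels $\theta$ tend to $\theta^*$.

Let $\mathbf a$ set $X_s$ to $2$ and all other treated variables to $0$. Under $\theta^*$, this gives $Z_s=1$, and the value $1$ travels along the free path to $Y_t$. By continuity, the probability of $Y_t=1$ in the original model tends to $1$.

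In the reversed model, consider the configuration in which all untreated variables equal $0$. No variable equals $1$ in it, and every $Z_u$ equals $0$. When $c$ contains no $1$, we have $p_X(0\mid c)p_Z(0\mid0,c)\to1$. Hence $p'_Z(0\mid c)\to1$ and $p'_X(0\mid0,c)\to1$. The factors of the other series also tend to $1$. The interventional probability of this configuration therefore tends to $1$, and $Y_t=0$ in it. ∎

These lemmas give the exact guarantee.

**Theorem 1 (Complete criterion).** *Under Assumptions 1–4, $P(y_t\mid do(\mathbf a))$ is **not** $s$-identifiable if and only if the query has a witness. This can be decided in time $n!\,(n+h)^{O(1)}$.*

*Proof.* Lemma 4 gives one direction. For the other, two faithful models with the same distribution have Markov equivalent FT-DAGs. If there is no witness, apply Lemma 2 along the sequence given by Lemma 1. To find a witness, enumerate the orders and run a reachability search on the dates $t-h,\dots,t$ for each possible starting point. ∎

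To see the role of the order, consider the SCG
$$X\rightleftarrows Z\to U\rightleftarrows W\rightleftarrows B$$
with a self-loop on every series. Its only twins are $X,Z$. Take $L=1$, the outcome $U_2$, and $\mathbb A=\{X_0,X_1,Z_1,U_1,W_1\}$. A witness must start at $Z_0$, and $\mathcal G^\cup$ contains the free path
$$Z_0\to U_0\to W_0\to B_1\to W_2\to U_2 .$$
However, every free path from $Z_0$ to $U_2$ passes through $B_1$ and uses both $U_0\to W_0$ and $W_2\to U_2$. No order allows both edges, so the effect is $s$-identifiable.

This example has horizon $L+1$. The next theorem shows that such conflicts never matter at shorter horizons, and that they already make the problem intractable at this one.

**Theorem 2 (Threshold at the lag bound).** *Under Assumptions 1–4, the following hold.*

1. *If $h\le L$, the effect is not $s$-identifiable if and only if there are twins $X,Z$, a variable $X_s\in\mathbb A$, and a free path from $Z_s$ to $Y_t$ in $\mathcal G^\cup$. This can be decided in polynomial time.*
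2. *For every fixed $L\ge1$, deciding $s$-identifiability at horizon $h=L+1$ is coNP-complete. This holds even if the SCG has exactly one pair of twins, and every series has a self-loop and at most four parents, counting itself.*

*Proof of 1.* A witness provides such a path. Conversely, take a shortest one, $\pi_0=Z_s,\pi_1,\dots,\pi_m=Y_t$. All its dates differ by at most $L$. If $j\ge i+2$, the SCG has no edge from the series of $\pi_i$ to that of $\pi_j$, since $\pi_i\to\pi_j$ would then be a shortcut in $\mathcal G^\cup$.

It follows that $\pi_1,\dots,\pi_m$ belong to distinct series, because a repetition at $1\le i<j$ would give the shortcut $\pi_{i-1}\to\pi_j$. Since $Z$ is a parent of both twins, only $\pi_1$ among these can belong to $X$ or $Z$. In that case it is dated after $s$, as $X_s$ is treated.

Order the series by listing $X$, then $Z$, then the other series of the path as they appear, then the rest. Every instantaneous step of the path respects this order, so we have a witness.

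*Proof of 2.* A witness has polynomial size and can be checked in polynomial time, so the problem is in coNP. For hardness, take a 3-CNF formula $\varphi$ with $N$ variables and $m$ clauses. We use one path to choose truth values and another to check clauses, in the style of Even et al. [1976].

Create twins $X,Z$ with no other parents. Create series $R^0,\dots,R^N$, $B$ and $C^0,\dots,C^m$, with edges $Z\to R^0$ and $R^N\to B\to C^0$. For each occurrence $o$ of a literal, create two series $U^o\rightleftarrows W^o$.

For each variable $i$ and each truth value, let $o_1,\dots,o_r$ be the occurrences that this value makes false. Add the *route*
$$R^{i-1}\to\bullet\to U^{o_1}\to W^{o_1}\to\bullet\to\cdots\to\bullet\to U^{o_r}\to W^{o_r}\to\bullet\to R^i,$$
where each $\bullet$ is a new *connector* series. If $r=0$, the route is $R^{i-1}\to\bullet\to R^i$. For each occurrence $o$ in clause $j$, add $C^{j-1}\to W^o$ and $U^o\to C^j$. Finally, add all self-loops.

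Every series has at most four parents. The only 2-cycles are $X\rightleftarrows Z$ and the $U^o\rightleftarrows W^o$. The latter do not join twins, since $C^{j-1}$ is a parent of $W^o$ and not of $U^o$.

The outcome is $C^m_{L+1}$. Treat every variable dated $0,\dots,L+1$, except the following.

| Date | Untreated series |
|---|---|
| $0$ | $Z$, all $R^i$, all connectors, all $U^o$ and $W^o$ |
| $1$ | $B$ |
| $L+1$ | all $C^j$, all $U^o$ and $W^o$ |

The path of a witness must start at $Z_0$. No edge spans $L+1$ dates, so the path contains $R^N_0\to B_1\to C^0_{L+1}$.

At date $0$ the $C^j$ are treated, so the path follows one complete route for each variable. This defines a truth assignment, and forces $U^o\prec W^o$ for every false occurrence $o$. At date $L+1$ the connectors are treated, so the path crosses each clause $j$ through some $C^{j-1}\to W^o\to U^o\to C^j$. This forces $W^o\prec U^o$, so $o$ is true. Hence $\varphi$ is satisfied.

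Conversely, given a satisfying assignment, follow its routes at date $0$ and one true occurrence per clause at date $L+1$. This free path visits no series twice. Listing $X$, then the series of the path in order, then the rest, gives a witness. By Theorem 1, the effect is $s$-identifiable exactly when $\varphi$ is unsatisfiable. ∎

Theorem 2 leaves room for an algorithm with cost $2^n$ in place of $n!$, as is available for many problems on vertex orders. The next lemma is the obstacle: on a single SCG, treatment schedules can express arbitrary constraints on the order of almost all the series.

An *ordering formula* on the items $0,\dots,r-1$ is a conjunction of clauses. Each clause is a disjunction of literals "$i$ before $j$" with $i\ne j$.

**Lemma 5.** *Fix $L\ge1$. For each $r\ge2$ there is an SCG on $r+4\lceil\log_2r\rceil+4$ series, with all self-loops and exactly one pair of twins, that has the following property. From any ordering formula $\Phi$ on $r$ items, one can build in polynomial time a query that has a witness if and only if some linear order satisfies $\Phi$.*

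*Proof.* For each binary digit position and each bit value, let $F$ be the set of items having that value in that position. This gives $2\lceil\log_2r\rceil$ sets. For all $i\neq j$, one of them contains $i$ and not $j$.

Create a series $I^i$ for each item, with all edges between these series. Create twins $X,Z$ with no other parents, and series $H,H'$ with $Z\to H$ and $H'\to H$. For each $F$, create an *entry* $E^F$ and an *exit* $O^F$, with
$$H\to E^F,\qquad E^F\to I^i\ \ (i\in F),\qquad I^j\to O^F\ \ (j\notin F),\qquad O^F\to H'.$$
Add all self-loops. Apart from $X\rightleftarrows Z$, all 2-cycles join item series. Distinct item series have different entries as parents, so $X,Z$ are the only twins.

We describe the query by a list of *layers*, which are the sets of untreated series at dates $0,L,2L,\dots$. Every other variable is treated. The first layer is $\{Z\}$. Each clause then contributes a block consisting of:

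- the layer $\{H\}$;
- for each literal "$i$ before $j$", with $F$ chosen so that $i\in F$ and $j\notin F$, the three layers
$$\{H,H',E^F\},\qquad\{H,H',I^i,I^j\},\qquad\{H,H',O^F\};$$
- the layer $\{H'\}$.

The outcome is $H'$ in the last layer.

The path of a witness starts at $Z_0$. Each step stays in a layer or moves to the next, so the path enters each block at $H$ and ends it at $H'$. Consider its first visit to $H'$ in a block. The previous vertex must be an exit $O^F$, in the third layer of some literal "$i$ before $j$". The only untreated variable that can precede this exit is $I^j$ in the second layer, because $i\in F$. The only one that can precede $I^j$ is $I^i$ in the same layer, because $j\notin F$. Thus $I^i\prec I^j$. This happens in every block, so $\prec$ satisfies $\Phi$.

Conversely, extend an order satisfying $\Phi$ to all series, with $Z$ directly after $X$. In each block, follow the self-loop of $H$ up to a true literal, take $H\to E^F\to I^i\to I^j\to O^F\to H'$, and then follow the self-loop of $H'$. Start with $Z\to H$ and join the blocks by $H'\to H$. The only instantaneous steps are the $I^i\to I^j$ for true literals, so this is a witness. ∎

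**Theorem 3 (Optimality of exhaustive search).** *Fix $L\ge1$ and $0<\varepsilon<1$, and assume SETH. No algorithm decides $s$-identifiability under Assumptions 1–4 in time $(n!)^{1-\varepsilon}(n+h)^{O(1)}$. This holds even for SCGs with all self-loops and exactly one pair of twins.*

*Proof.* We store many bits in the position of one item. This is a standard device in lower bounds for permutation problems [Kim and Gonçalves, 2013, Lokshtanov et al., 2018].

Fix $q$ and take a $q$-CNF formula on $N$ variables, with $N$ large. Put $\beta=\lfloor\log_2(N/\log_2^2N)\rfloor$. Split the variables into $\lceil N/\beta\rceil$ groups of size $\beta$, padding the last group. Create one item per group, and marker items $\mu_1,\dots,\mu_{2^\beta-1}$. Force the markers to appear in this order by clauses with one literal.

The *position* of a group is the number of markers before it. Written in binary, it encodes an assignment of the group. A group $g$ has a position other than $p$ exactly when
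$$(g\text{ before }\mu_p)\ \lor\ (\mu_{p+1}\text{ before }g),$$
where a literal with a nonexistent marker is omitted.

Each original clause involves at most $q$ groups. For each choice of their positions that falsifies it, add the ordering clause stating that one of these groups has another position. The resulting ordering formula has size $N^{O(q)}$. It is satisfiable exactly when the original formula is.

Lemma 5 gives a query with $h=N^{O(q)}$ and $n=(1+o(1))N/\log_2N$. Hence $n!\le n^n\le2^{(1+o(1))N}$. By Theorem 1, the supposed algorithm would solve $q$-SAT in time $O(2^{(1-\varepsilon/2)N})$ for every $q$, contradicting SETH. ∎

## 4 Implications on Causal Effects Identification

We now return to the two effects studied by Loranchet and Assaad [2025]. Their Proposition 2 guarantees the total effect when $X$ has no twin. Theorem 1 gives the exact condition. Throughout, $X_{t-\gamma}\ne Y_t$.

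**Proposition 1 (Total effects).** *Under Assumptions 1–4, $P(y_t\mid do(x_{t-\gamma}))$ is not $s$-identifiable if and only if one of the following holds:*

1. *$\gamma\ge1$, $X$ has a twin, and $\mathcal G^s$ has a directed path from $X$ to $Y$;*
2. *$\gamma=0$, and $\mathcal G^s$ has a directed path from a twin of $X$ to $Y$ that avoids $X$.*

*Proof.* The case $\gamma=0$ is part 1 of Theorem 2. Let $\gamma\ge1$. A witness gives a twin $Z$ with a directed path to $Y$ in $\mathcal G^s$, and $X\to Z$ is an edge, so condition 1 holds.

Conversely, let $Z$ be a twin of $X$. Take a shortest directed path from $\{X,Z\}$ to $Y$, and let $W$ be its first series. Order the series by listing $X$, $Z$, the remainder of this path, then the rest. The path $Z_{t-\gamma}\to\cdots\to Z_{t-1}\to W_t\to\cdots\to Y_t$ is free, and completes a witness. ∎

For lagged total effects, the no-twin condition therefore misses only effects that the SCG forces to be null. For instantaneous effects it misses others. For example, let $Pa(X)=Pa(Z)=\{X,Y,Z\}$ and $Pa(Y)=\{X,Y\}$. Then $X$ has a twin and $X\rightleftarrows Y$. Yet $P(y_t\mid do(x_t))$ is $s$-identifiable, since every directed path from $Z$ to $Y$ passes through $X$.

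The controlled direct effect is the change in the mean of $Y_t$ when $X_{t-\gamma}$ is set to two different values and the other parents of $Y_t$ are held fixed. These parents depend on the model. To compare models, we hold fixed all other variables dated at most $t$, which leaves the value in each model unchanged.

**Proposition 2 (Controlled direct effects).** *Under Assumptions 1–4, the controlled direct effect of $X_{t-\gamma}$ on $Y_t$ is not $s$-identifiable if and only if $Y$ has a twin, $X\to Y$ is in $\mathcal G^s$, and $\gamma\le L$.*

*Proof.* If either of the last two conditions fails, the effect is zero in every model. When all other variables are treated, a witness must have $Z_s=Y_t$. So if $Y$ has no twin, Theorem 1 gives $s$-identifiability.

Conversely, suppose all three conditions hold. Let $Z$ be a twin of $Y$, and take an order ending with $Z,Y$. Both $Z_t$ and $X_{t-\gamma}$ are parents of $Y_t$ in $\mathcal G_\prec$. Let $\theta^*$ output $Y_u=1$ when $Z_u=X_{u-\gamma}=1$, and output $0$ in every other case and for every other series.

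Approach $\theta^*$ by positive faithful kernels, and reverse $Z_u\to Y_u$ as in Lemma 4. Hold the other variables at $1$ and change $X_{t-\gamma}$ from $0$ to $1$. The effect tends to $1$ in the original model. In the reversed model, $p'_Y(0\mid c)\ge p_Z(0\mid c)p_Y(0\mid0,c)\to1$ for every $c$, so the effect tends to $0$. ∎

Proposition 3 of Loranchet and Assaad [2025] is thus complete whenever $X_{t-\gamma}$ can be a parent of $Y_t$.

Many schedules are long but involve few series. The last result shows that self-loops make this case tractable. Call a series treated if one of its variables is.

**Proposition 3 (Few treated series).** *Let $k$ be the number of treated series. Under Assumptions 1–4, the following hold.*

1. *If every untreated series has a self-loop, $s$-identifiability can be decided in time $k!\,(n+h)^{O(1)}$.*
2. *Without this hypothesis, and for every fixed $L\ge1$, no algorithm runs in time $f(k)(n+h)^{O(1)}$ for a computable $f$, unless $\mathrm{FPT}=\mathrm W[1]$.*

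*Proof of 1.* Fix twins $X,Z$ and $X_s\in\mathbb A$. Let $K$ consist of $Z$ and the treated series. There are at most $k!$ orders of $K$ in which $Z$ directly follows $X$. Given one, call a free walk from $Z_s$ to $Y_t$ in $\mathcal G^\cup$ *admissible* if, at each date, it meets the series of $K$ in strictly increasing order.

A graph search that remembers the last series of $K$ met at the current date decides in polynomial time whether an admissible walk exists. Every witness gives one, for the restriction of its order to $K$. It remains to turn an admissible walk into a witness.

Choose an admissible walk with the fewest instantaneous steps. It is a path. If it visits both $X_u$ and $Z_u$, it does so consecutively. Suppose it visits $W_u$ and $W_v$, with $W\notin K$ and $u<v$.

- If it left $W_u$ instantaneously, we could instead use $W_u\to W_{u+1}\to\cdots\to W_v$.
- If it entered $W_u$ from some $U_u$, we could instead use $U_u\to W_{u+1}\to\cdots\to W_v$.

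Both changes preserve admissibility and contradict minimality. Each series outside $K$ therefore takes part in instantaneous steps at one date at most.

At each date with an instantaneous step, deleting the visits to $K$ splits the visits into blocks. These blocks, over all dates, involve disjoint sets of series. Insert each block, in path order, into the order of $K$ between the two visits that flank it at that date. Put it first or last if a flanking visit is missing. No block is flanked by $X$ and $Z$, so this can be done without separating them. Placing the remaining series last gives a witness.

*Proof of 2.* Take a DAG $D$ with $d$ vertices and pairs of vertices $(a_i,b_i)$, $1\le i\le r$. Deciding whether these pairs can be joined by vertex-disjoint directed paths is W[1]-hard in $r$. Slivkins [2010] proves this for edge-disjoint paths, and the vertex version follows by passing to the line digraph.

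Use $D$ as a graph of untreated series. Add twins $X,Z$, series $O^0,\dots,O^r$, and series $E^1,\dots,E^r$. The $E^i$ have self-loops and the $O^i$ do not. Add $Z\to E^1$. For $1\le i\le r$, add $E^i\to O^{i-1}\to a_i$ and $b_i\to O^i$, and also $O^i\to E^{i+1}$ if $i<r$. The only twins are $X,Z$.

Put $\tau_i=i(d+2)L$, and take the outcome $O^r_{\tau_r}$. In the $k=2r+3$ added series, leave untreated only $Z_0$ and, for $1\le i\le r$, the variables $O^{i-1}_{\tau_i}$, $O^i_{\tau_i}$ and $E^i_u$ with $\tau_{i-1}<u<\tau_i$.

A passage through $D$ has at most $d+1$ edges, so it cannot link two different dates $\tau_i$. The path of a witness therefore crosses the $i$-th interval along $E^i$ and arrives at $O^{i-1}_{\tau_i}$. It must then reach $O^i_{\tau_i}$ through an instantaneous path from $a_i$ to $b_i$ in $D$. That path lies strictly between $O^{i-1}$ and $O^i$ in the order, so the $r$ paths are disjoint. Conversely, disjoint paths give a witness whose order lists $X,Z,O^0$, the first path, $O^1$, the second path, and so on. ∎

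Since $k\le n$, Theorem 3 also shows that, under SETH, the factor $k!$ in part 1 cannot be reduced to $(k!)^{1-\varepsilon}$.

## 5 Discussion

The guarantees of Loranchet and Assaad [2025] can be made complete. For single treatments, the complete conditions add at most a reachability test to theirs. For joint interventions, no complete criterion can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$. The difficulty comes from stationarity, which also underlies their orientation theorem: a path may return to the same series at distant dates, and all its instantaneous steps must respect one order.

The results have two main restrictions. First, the lower bounds require a known lag bound smaller than the horizon and a growing number of treated series. When nothing is known about the lags, part 1 of Theorem 2 applies to every query. Knowing a lag bound can therefore guarantee more effects, as in the example after Theorem 1, while making the guarantee harder to check.

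Second, our non-identifiability examples use state spaces that grow with the window. The absence of a witness remains sufficient in any smaller model class, and Lemmas 1 and 2 also apply to positive densities. We have not proved that it is necessary for binary or linear Gaussian models.

Two questions remain open here. One is whether the problem is polynomial for each fixed number of treated series when self-loops may be absent. The other is whether a threshold like that of Theorem 2 holds for conditional effects.
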